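# Limits of Kernelization and Fixed-Parameter Algorithms for PCA with Heavy Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

PCA WITH OUTLIERS asks for $k$ points whose removal brings a data set as close as possible to an $r$-dimensional subspace. Dahiya, Fomin, Panolan and Simonov proved that it is fixed-parameter tractable in $k+r$ on $\alpha$-heavy instances, where each outlier outweighs the total error of the inliers. We determine, under complexity hypotheses, how far this result can be improved. Our main tool is a family of $\alpha$-heavy instances in which the noise of the inliers stores arbitrary lookup tables.

For every fixed $\alpha$, we deduce that the problem has no polynomial kernel unless coNP $\subseteq$ NP/poly, and no kernel of size $2^{o(k+r)}$ under a non-uniform nondeterministic version of ETH. Under SETH, it cannot be solved in time $(2-\varepsilon)^{k+r}$ times a polynomial. An algorithm running in time $2^{(1+o(1))(k+r)}$ times a polynomial shows that both exponential bounds are tight.

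## 1. Introduction

**Problem statement.** Let $A$ be a rational matrix with rows $a_1,\dots,a_n\in\mathbb{R}^d$. For $O\subseteq[n]$, define

$$\operatorname{cost}(O)=\min_{\dim V=r}\ \sum_{i\notin O}\operatorname{dist}^2(a_i,V).$$

Equivalently, $\operatorname{cost}(O)$ is the sum of all but the $r$ largest eigenvalues of $\sum_{i\notin O}a_ia_i^T$.

> PCA WITH OUTLIERS
>
> *Input:* $A\in\mathbb{Q}^{n\times d}$ and integers $1\le r\le d$, $1\le k\le n$.
>
> *Task:* Find a set $O$ of at most $k$ rows of minimum cost.

We denote the minimum by OPT. The following condition is due to (Dahiya et al., 2021).

**Definition 1.1.** For $\alpha>0$, an instance is *$\alpha$-heavy* if some optimal pair $(O,V)$ satisfies $\operatorname{dist}^2(a_i,V)>(1+\alpha)\mathrm{OPT}$ for all $i\in O$.

For constant $\alpha$ and constant error probability, Dahiya et al. solve such instances in time $2^{\mathcal{O}(r^2(\log k+\log\log n)^2)}(n+d)^{\mathcal{O}(1)}$. They place this class between the general problem and its noiseless version, ROBUST SUBSPACE RECOVERY, which asks whether $\mathrm{OPT}=0$.

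When $\alpha$ is large, the noise of the inliers is tiny compared with any outlier, and one might expect it to be irrelevant. This raises two questions. What is the best running time for heavy instances? And can they, like noiseless instances, be compressed to size polynomial in $k+r$?

Costs are in general irrational, so we fix one model for upper and lower bounds. The input includes a rational $\xi>0$ in binary, and *solving* an instance means finding a feasible set of cost at most $(1+\xi)\mathrm{OPT}$. In the *decision version*, the input instead includes rationals $c_1<c_2$, and we must distinguish $\mathrm{OPT}\le c_1$ from $\mathrm{OPT}\ge c_2$. In both cases $\ell$ denotes the bit length of the input.

**Our results.** We start with an example. However large $\alpha$ is, the noise can rank the competing outlier sets in any way at all.

**Theorem 1.1.** *Let $k\ge1$, $r\ge2$ and $\alpha>0$, and fix any linear order on the $k$-subsets of $[k+r-1]$. There is an $\alpha$-heavy instance $(A,r,k)$ in which these subsets are the cheapest feasible sets, and their costs strictly increase in the given order.*

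An efficient form of this example answers the second question. Compressions, defined in Section 2, include kernels as a special case.

**Theorem 1.2.** *Fix $\alpha>0$, and consider the decision version on $\alpha$-heavy instances.*

1. *It has no compression of size $(k+r)^{\mathcal{O}(1)}$ unless* coNP $\subseteq$ NP/poly.
2. *It has no compression of size $2^{o(k+r)}$ unless, for every $\delta>0$, the unsatisfiable 3-CNF formulas on $\nu$ variables are recognized by nondeterministic circuits of size $\mathcal{O}(2^{\delta\nu})$.*
3. *For every $\delta>0$, it has a kernel of size $\mathcal{O}(2^{\delta(k+r)})$.*

In contrast, ROBUST SUBSPACE RECOVERY has a randomized polynomial compression (Proposition 4.1). The next two theorems answer the first question.

**Theorem 1.3.** *Let $\mu=\min(k,r)$. There is a randomized algorithm that solves $\alpha$-heavy instances with probability at least $2/3$ in time*

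$$\binom{k+r}{k}^{1+\mathcal{O}(\mu^{-1/3}\log 2\mu)}\,\ell^{\mathcal{O}(1)}.$$

*There is also a deterministic algorithm with running time $2^{(1+o(1))(k+r)}\ell^{\mathcal{O}(1)}$. Neither algorithm depends on $\alpha$.*

Both algorithms search a list containing an exactly optimal set. They are therefore exact if PCA is an exact primitive, as it is in (Dahiya et al., 2021). For $k=r$, the parameter dependence drops from $2^{\mathcal{O}(k^2\log^2k)}$ to $4^{k+o(k)}$.

**Theorem 1.4.** *Assume SETH for randomized algorithms, and fix $\alpha>0$ and $\varepsilon\in(0,1)$.*

1. *No algorithm solves $\alpha$-heavy integer instances in time $(2-\varepsilon)^{k+r}\,(nd\max_{i,j}|a_{ij}|/\xi)^{\mathcal{O}(1)}$.*
2. *For every $C\ge1$ there is $\mu_0$ such that no algorithm solves $\alpha$-heavy instances in time $\mathcal{O}\big(\binom{k+r}{k}^{1-\varepsilon}\ell^C\big)$, even under any one of the following restrictions: $k/r$ is a fixed positive rational; $r$ is a fixed integer at least $\mu_0$; $k$ is a fixed integer at least $\mu_0$.*

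Thus the base 2 is optimal even for polynomially bounded entries and inverse-polynomial accuracy. Theorem 1.2 and the second part of Theorem 1.4 use much smaller cost differences, and do not address approximation with moderate accuracy. Our hard instances have $\mathrm{OPT}>0$, so they give no lower bound for ROBUST SUBSPACE RECOVERY.

**Related work.** The closest work is (Dahiya et al., 2021). Its lower bound, which strengthens that of (Simonov et al., 2019), excludes time $f(d)n^{o(d)}$ under ETH. That bound neither fixes the constant in the exponent nor concerns kernels. (Hashemian et al., 2024) consider exact algorithms with $d$ or $r$ in the exponent of $n$. (Bhaskara & Kumar, 2018) give bicriteria approximations, and (In et al., 2025) construct small coresets that preserve the cost approximately. Theorem 1.2 limits the exact counterpart of such preprocessing.

Our construction is motivated by two facts from free probability. A spike of strength $\theta>1$ added to a semicircular spectrum creates an eigenvalue at $\theta+1/\theta$; see (Benaych-Georges & Nadakuditi, 2011). The $R$-transform, which governs this formula, admits arbitrary small analytic perturbations (Bercovici & Voiculescu, 1995). We prove the finite statement that we need directly.

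The covering argument in Section 4.1 is that of (Fortnow & Santhanam, 2011). Our algorithm combines random separation (Cai et al., 2006), ridge leverage scores relative to a uniform sample (Cohen et al., 2015; 2017), the determinant argument for volumetric spanners (Bhaskara et al., 2023), and the perceptron bound.

## 2. Preliminaries

Logarithms are binary, and $\|\cdot\|$ is the Euclidean or operator norm. With $\mu=\min(k,r)$, the inequalities $\binom{k+r}{k}\ge((k+r)/\mu)^\mu$ and $(k+r)/\mu\ge2$ give

$$\log(k+r)\le\frac{\log 2\mu}{\mu}\,\log\binom{k+r}{k}.\tag{1}$$

**Complexity.** A *compression of size $f$* into a language $\mathcal{L}$ is a randomized polynomial-time algorithm that outputs at most $f(k+r)$ bits. It always maps yes-instances into $\mathcal{L}$, and it maps no-instances outside $\mathcal{L}$ with probability at least $1/2$. Nothing is required on inputs that violate the promise. A *kernel* is a deterministic compression into the problem itself.

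SETH states that for every $\varepsilon>0$ there is $q$ such that $q$-SAT on $\nu$ variables cannot be solved in time $\mathcal{O}(2^{(1-\varepsilon)\nu})$.

**Proposition 2.1** (Impagliazzo et al., 2001; Calabro et al., 2006). *For all $q$ and $\delta>0$ there is a constant $\Delta$ with the following property. In time $2^{\delta\nu}\nu^{\mathcal{O}(1)}$, any $q$-CNF formula on $\nu$ variables can be written as a disjunction of at most $2^{\delta\nu}$ $q$-CNF formulas on the same variables, in each of which every variable occurs at most $\Delta$ times.*

**Linear separation.** We use the perceptron bound in the following form.

**Proposition 2.2** (Novikoff, 1962). *Let finitely many vectors $z_i$ of norm at most $\rho$ have labels $\sigma_i\in\{\pm1\}$. Suppose that some $w$ satisfies $\sigma_i\langle w,z_i\rangle\ge\theta>0$ for all $i$. Then some sum $w'$ of at most $\rho^2\|w\|^2/\theta^2$ terms $\sigma_jz_j$, with repetitions allowed, satisfies $\sigma_i\langle w',z_i\rangle>0$ for all $i$.*

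**Eigenvalue perturbation.** Let $H$ be symmetric with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $\psi$ be a unit vector with $\rho=\psi^TH\psi\ge\lambda_2+1$. Expanding $\psi^T(H-\lambda_1I)(H-\lambda_2I)\psi\ge0$ gives Temple's inequality,

$$0\le\lambda_1-\rho\le\|(H-\rho I)\psi\|^2=\min_\theta\|(H-\theta I)\psi\|^2.\tag{2}$$

We also need a standard second-order estimate.

**Lemma 2.3.** *Let*

$$K=\begin{pmatrix}\theta I&0\\0&H\end{pmatrix}+E,\qquad E=\begin{pmatrix}0&Y^T\\Y&E'\end{pmatrix}$$

*be symmetric. Suppose that $\|E\|\le\omega\le1/4$ and that all eigenvalues of $H$ are at distance at least $1$ from $\theta$. Then the eigenvalues of $K$ in $[\theta-\omega,\theta+\omega]$ match those of $\theta I+Y^T(\theta I-H)^{-1}Y$ bijectively, with error at most $4\omega^3$.*

*Proof.* Let $H$ have $n_+$ eigenvalues above $\theta$. By Weyl's inequality, $K$ has $n_+$ eigenvalues above the interval, and the number inside it is the size of the first block.

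Let $x$ be the $i$-th largest eigenvalue inside the interval, and put $F(x)=Y^T(xI-H-E')^{-1}Y$. The block $H+E'-xI$ is invertible and has $n_+$ positive eigenvalues. Its Schur complement in $K-xI$ is $(\theta-x)I+F(x)$. By additivity of inertia, the $i$-th largest eigenvalue of this complement is zero, so $x=\theta+\lambda_i(F(x))$. Finally,

$$\|F(x)-Y^T(\theta I-H)^{-1}Y\|\le\omega^2\frac{2\omega}{1-2\omega}\le4\omega^3,$$

and Weyl's inequality completes the proof. □

## 3. Encoding Tables in the Inliers

All our reductions pass through one combinatorial problem.

**Definition 3.1.** A *table system* consists of:

- a set $[N]$ of *items*, and integers $1\le s<N$ and $W\ge1$;
- *tables* $g_1,\dots,g_\chi:\{0,\dots,W\}\to\{0,\dots,W\}$;
- $T\ge\chi$ *probes*, where probe $j$ has a *type* $t_j\in[\chi]$ and nonnegative integer weights $(w_{ij})_{i\in[N]}$ of total at most $W$.

The weight vectors of probes of the same type must have disjoint supports. For $S\subseteq[N]$, the *address* of probe $j$ is $w_j(S)=\sum_{i\in S}w_{ij}$, and the *score* of $S$ is $g(S)=\sum_jg_{t_j}(w_j(S))$. The goal is to maximize the score over sets of size $s$.

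In our matrix, the first $N$ rows correspond to the items. We call an outlier set *regular* if it equals $[N]\setminus S$ for some $S\subseteq[N]$ of size $s$.

**Lemma 3.2.** *Given a table system and an integer $\alpha\ge1$, put $r=s+T$ and $k=N-s$. In time polynomial in $N,T,W$ and $\log\alpha$, one can compute an integer matrix $A$ and rationals $c_0$ and $\gamma,\xi>0$ with the following properties.*

(a) *Every regular set satisfies $|\operatorname{cost}([N]\setminus S)-(c_0-\gamma g(S))|\le\gamma/4$.*

(b) *Every other feasible set costs more than $2+\alpha$ times as much as any regular set, and $(A,r,k)$ is $\alpha$-heavy.*

(c) *Every feasible set of cost at most $(1+\xi)\mathrm{OPT}$ is regular, and its set $S$ has maximum score.*

(d) *The dimensions of $A$ are polynomial in $N,T,W$. The absolute values of its entries, and $1/\xi$, are at most $(\alpha NT)^{\operatorname{poly}(\chi,W)}$.*

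The construction has three ingredients. First, we design long rows so that the reciprocal eigenvalues of the retained ones reveal the addresses, while the sum of these reciprocals does not depend on $S$. Second, we interpolate the tables by a polynomial $p$. Third, we design noise in which a reciprocal eigenvalue $x$ contributes an affine function of $x$, minus $\gamma p(x)$, to the cost. The affine terms add up to a constant, which leaves only the score.

Throughout this section,

$$\beta=16NTW,\qquad m=2W+\chi(W+1),\qquad \eta=\beta^{-m-7}.$$

Each of $2m$, $N+T$, $2(W+1)$ and $2(\chi+2)$ is at most $\beta$. For $t\in[\chi]$ and $0\le a\le W$, we call $z(t,a)=t+1+\eta^2a$ a *node of type $t$*.

### 3.1. Addresses as Eigenvalues

Let $f_1,\dots,f_T,e_1,\dots,e_N$ be the standard basis of $\mathbb{R}^{T+N}$. Define a lower triangular matrix $U$ as follows. The row of probe $j$ is $\sqrt{t_j+1}\,f_j$. The row of item $i$ is

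$$\delta_ie_i+\eta\sum_j\sqrt{\frac{w_{ij}t_j}{t_j+1}}\,f_j,$$

where $\delta_i>0$ makes this a unit vector. Put $M=U^{-1}$.

For any $S\subseteq[N]$, let $U_S$ and $M_S$ be the principal submatrices indexed by the probes and $S$. The corresponding rows of $U$, and hence of $M$, vanish outside these columns, so $M_S=U_S^{-1}$. With $K_S=U_SU_S^T$, we obtain

$$M_S^TM_S=K_S^{-1},\qquad \operatorname{tr}K_S=|S|+\sum_j(t_j+1).\tag{3}$$

**Claim 1.** *The spectrum of $K_S$ consists of $|S|$ eigenvalues within $\eta\beta$ of $1$ and, for each probe $j$, one eigenvalue within $\eta^3\beta^4$ of $z(t_j,w_j(S))$. In particular, it lies in $[1/2,\beta/2]$.*

*Proof.* The diagonal of $K_S$ is $t_j+1$ at probe $j$ and $1$ at each item. Let $E$ be the off-diagonal part. It vanishes between probes, and it equals $\eta\sqrt{t_jw_{ij}}$ between probe $j$ and item $i$. Its item block has Frobenius norm at most $\eta^2TW$. Hence

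$$\|E\|\le\eta\sqrt{\chi TW}+\eta^2TW\le\eta\beta,$$

and Weyl's inequality gives the eigenvalues near $1$.

Now apply Lemma 2.3 with the probes of type $t$ as the first block and $\theta=t+1$. The matrix $Y$ is nonzero only in item rows, where $\theta I-H$ has diagonal entry $t$. Its columns have disjoint supports. Therefore $Y^T(\theta I-H)^{-1}Y$ is diagonal with entries $\eta^2w_j(S)$. The error is at most $4(\eta\beta)^3\le\eta^3\beta^4$. □

### 3.2. Tables as a Polynomial

For each node define

$$p_{t,a}(x)=\left(\frac{x-1}{z(t,a)-1}\right)^{2W+1}\prod_{z\ne z(t,a)}\frac{x-z}{z(t,a)-z},$$

where the product ranges over all other nodes. This is a product of $m$ linear factors. Let

$$p(x)=\sum_{t,a}g_t(a)\,p_{t,a}(x)=\sum_{l=0}^mp_lx^l.$$

**Claim 2.** *For every $S$, we have $|\operatorname{tr}p(K_S)-g(S)|\le1/32$. Moreover, $\sum_l|p_l|\beta^l\le\eta^{-3m}$.*

*Proof.* Fix $(t,a)$ and an eigenvalue $x$ of $K_S$. In absolute value, the $W$ factors that come from nodes of type $t$ are at most $\beta/\eta^2$, and all other factors are at most $\beta$. Claim 1 leaves four cases.

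- If $x$ is near $1$, then $2W+1$ factors are at most $\eta\beta$. Thus $|p_{t,a}(x)|\le\eta\beta^m$.
- If $x$ is near a node of type $t'\ne t$, then the $W+1$ factors of type $t'$ are at most $\eta^2\beta$. Thus $|p_{t,a}(x)|\le\eta^2\beta^m$.
- If $x$ is near $z(t,a')$ with $a'\ne a$, then all factors are at most $\beta$, and one is at most $\eta\beta^4$. Thus $|p_{t,a}(x)|\le\eta\beta^{m+3}$.
- If $x$ is near $z(t,a)$, then every factor is within $\eta\beta^4$ of $1$. Thus $|p_{t,a}(x)-1|\le2m\eta\beta^4\le\eta\beta^{m+3}$.

There are at most $\beta$ eigenvalues and at most $\beta$ nodes, and table values are at most $\beta$. The total error is therefore at most $\eta\beta^{m+6}=1/\beta\le1/32$.

The norm $\sum_l|p_l|\beta^l$ is submultiplicative, and each linear factor has norm at most $2\beta/\eta^2$. So $p$ has norm at most $\beta^2(2\beta/\eta^2)^m\le\eta^{-3m}$. □

### 3.3. The Polynomial as Noise

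Set

$$\Lambda=\alpha\eta^{-3m},\qquad L=\beta\Lambda,\qquad D=4m,\qquad \gamma=\Lambda^{-6m}.$$

Let $h_0,\dots,h_{D-1}$ be the standard basis of $\mathbb{R}^D$, and let $P$ be the adjacency matrix of the path $0,1,\dots,D-1$. Define

$$v=\sum_{l=0}^mp_lL^lh_l,\qquad J=3I+P+\frac\gamma2\,(vh_0^T+h_0v^T).$$

Claim 2 gives $\|v\|\le\Lambda^{m+1}$. Hence the last term of $J$ has norm at most $\Lambda^{-4m}$, and the spectrum of $J$ lies in $(0,6)$.

**Claim 3.** *For $0<x\le\beta$, the matrix $H_x=J+(L/x)h_0h_0^T$ has exactly one eigenvalue above $6$. This eigenvalue is within $3\gamma/\Lambda$ of*

$$L/x+3+x/L+\gamma p(x).\tag{4}$$

*Proof.* Put $y=x/L\le1/\Lambda$ and $\psi=\sum_{l<D}y^lh_l$. Then

$$(P+y^{-1}h_0h_0^T)\psi=(y^{-1}+y)\psi-y^Dh_{D-1},\qquad v^T\psi=p(x),\qquad h_0^T\psi=1.$$

With $\theta=y^{-1}+3+y$, the Rayleigh quotient of $H_x$ at $\psi$ is therefore

$$\rho=\theta+\frac{\gamma p(x)-y^{2D-1}}{\|\psi\|^2}.$$

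We have $1-y^2\le\|\psi\|^{-2}\le1$, and $|p(x)|\le\Lambda$ by Claim 2. So $\rho$ differs from (4) by at most $\gamma\Lambda y^2+y^{2D-1}\le2\gamma/\Lambda$. In particular $\rho>7$, while interlacing gives $\lambda_2(H_x)<6$.

Moreover, $\|(H_x-\theta I)\psi\|\le2\Lambda^{-4m}\|\psi\|$. By (2), we conclude that $0\le\lambda_1(H_x)-\rho\le4\Lambda^{-8m}\le\gamma/\Lambda$. □

### 3.4. The Instance

*Proof of Lemma 3.2.* We first build a real matrix with rows in $\mathbb{R}^{T+N}\otimes\mathbb{R}^D$.

1. For each item, take the row $\sqrt L\,u\otimes h_0$, where $u$ is its row in $M$.
2. For each probe, take $2k$ copies of $\sqrt{L/(2k)}\,u\otimes h_0$, where $u$ is its row in $M$.
3. Take the rows of $I_{T+N}\otimes G$, where $J=G^TG$ is the Cholesky factorization. These are the *noise rows*.

**Regular sets.** Let $O=[N]\setminus S$ with $|S|=s$. By (3), after permuting coordinates,

$$\sum_{i\notin O}a_ia_i^T=L\,(K_S^{-1}\oplus0_k)\otimes h_0h_0^T+I\otimes J.$$

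Diagonalizing $K_S$ splits this matrix into $k$ copies of $J$ and one block $H_x$ for each of the $r$ eigenvalues $x$ of $K_S$. By Claims 1 and 3, its $r$ largest eigenvalues are the numbers $\lambda_1(H_x)$. Hence

$$\operatorname{cost}(O)=(N+T)\operatorname{tr}J+\sum_x\big(L/x-\lambda_1(H_x)\big).$$

By (3), the rational number $c_0=(N+T)\operatorname{tr}J-3r-(\operatorname{tr}K_S)/L$ does not depend on $S$. Claims 2 and 3 give

$$|\operatorname{cost}(O)-(c_0-\gamma g(S))|\le\gamma/32+3r\gamma/\Lambda\le\gamma/16.$$

The retained item and probe rows span only $r$ dimensions. So $\operatorname{cost}(O)$ is at most the total squared norm of the noise rows, which is at most $6D(N+T)\le\beta^2$.

**Other sets.** Any other feasible set leaves some set $S$ of $s+1$ items and at least half of the copies of each probe. Then $\sum_{i\notin O}a_ia_i^T$ dominates $(L/2)(K_S^{-1}\oplus0)\otimes h_0h_0^T$. By Claim 1, this matrix has $r+1$ eigenvalues that are at least $\Lambda$. Thus $\operatorname{cost}(O)\ge\Lambda$.

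**Rounding.** Every entry is a signed square root of a rational number of polynomial bit length. We can therefore approximate it in polynomial time, to within $\zeta=\gamma/\Lambda^3$, by a multiple of $\zeta$.

Both $\|A\|_F$ and $\sqrt{nd}$ are at most $\Lambda$. The quantity $\sqrt{\operatorname{cost}(O)}$ is a Frobenius distance to the matrices of rank at most $r$, so it is 1-Lipschitz in $A$. Rounding thus changes every cost by at most $3\gamma/\Lambda\le\gamma/16$. This proves (a).

After rounding, regular sets cost at most $2\beta^2$, and the others cost at least $\Lambda-1>2\beta^2(2+\alpha)$. Let $(O,V)$ be optimal and let $i\in O$. The set $O\setminus\{i\}$ is not regular, so

$$(2+\alpha)\mathrm{OPT}<\operatorname{cost}(O\setminus\{i\})\le\mathrm{OPT}+\operatorname{dist}^2(a_i,V).$$

This proves (b).

Take $\xi=\gamma/(8\beta^2)$, so that $\xi\cdot\mathrm{OPT}\le\gamma/4$. By (a), a regular set whose score is not maximum costs at least $\mathrm{OPT}+\gamma/2$. Together with (b), this proves (c).

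Finally, multiply $A$ by the integer $1/\zeta$, and multiply $c_0$ and $\gamma$ by $1/\zeta^2$. The entries and $1/\xi$ are at most $\Lambda^{\mathcal{O}(m)}$. Also $d=D(N+T)$ and $n=N+2kT+d$. This proves (d). □

From now on we round $\alpha$ up to an integer, which only strengthens heaviness.

*Proof of Theorem 1.1.* Take $N=k+r-1$, $s=r-1$ and $W=2^N$. Use a single probe with weights $1,2,4,\dots$. Distinct sets have distinct addresses, so the table can make $g([N]\setminus O)$ strictly decrease along the prescribed order. Now apply parts (a) and (b) of Lemma 3.2. □

## 4. Lower Bounds for α-heavy PCA WITH OUTLIERS

### 4.1. Kernelization

We first record that the noiseless problem can be compressed. The ingredients are standard: peeling off bases, as for matrix rigidity (Fomin et al., 2018), and reducing modulo a random prime, as in (Harnik & Naor, 2010).

**Proposition 4.1.** ROBUST SUBSPACE RECOVERY *has a compression of size $(k+r)^{\mathcal{O}(1)}$.*

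*Proof.* If $\operatorname{rank}A>k+r$, answer no. Otherwise select $k+1$ disjoint sets of rows, each a basis of the rows not selected earlier, and discard all other rows. Any $k$ deletions miss one of these bases, and that basis spans the discarded rows. So the answer is unchanged.

There remain $n'\le(k+1)(k+r)$ rows. Keep only a basis of the columns and clear denominators. If $\ell\ge2^{n'}$, solve the instance by brute force.

Otherwise, fix a nonzero minor of maximum order for each set of rows. These minors have $2^{\mathcal{O}(n')}$ prime factors in total. Output the matrix modulo a random prime with $\mathcal{O}(n')$ bits. No rank can increase, and for a large enough constant all ranks are preserved with probability at least $1/2$. □

*Proof of Theorem 1.2.* Let $\varphi_0,\dots,\varphi_{2^a-1}$ be 3-CNF formulas on the same $\nu$ variables. Split the variables into $b\ge3$ groups of size at most $\lceil\nu/b\rceil$.

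Create one item for each variable, one for each of $a$ index bits, and $\nu+a$ dummy items. Put $s=\nu+a$. A set of $s$ items then specifies an arbitrary assignment and an arbitrary index.

For each triple of groups, create a probe with its own type. Its nonzero weights are $1,2,4,\dots$, placed on the index bits and the variables of these groups. Its table is $1$ if the addressed partial assignment satisfies every clause of the addressed formula that lies within these groups, and $0$ otherwise. We may take $W=2^{a+3\lceil\nu/b\rceil}$.

The maximum score equals $T=\binom b3$ exactly when some formula is satisfiable. Apply Lemma 3.2 with thresholds $c_1=c_0-\gamma(T-\frac14)$ and $c_2=c_0-\gamma(T-\frac34)$. The resulting instance satisfies the promise, expresses the disjunction of the formulas, and has

$$k+r=2(\nu+a)+\binom b3.$$

Suppose that a compression maps all these instances to strings shorter than $K=2^a$. There are fewer than $2^K$ such strings. Let $X$ be a nonempty set of unsatisfiable formulas. Every tuple in $X^K$ has a run whose output lies outside the target language. Some such output is shared by more than $(|X|/2)^K$ tuples, and these tuples involve more than half of $X$. Record this output, remove the formulas involved, and repeat.

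There are $2^{\mathcal{O}(\nu^3)}$ formulas, so $\mathcal{O}(\nu^3)$ recorded strings cover all unsatisfiable ones. A formula is then unsatisfiable if and only if some tuple containing it has a run that outputs a recorded string. The "if" direction holds because yes-instances are always mapped into the target language. Guessing the tuple and the run gives a nondeterministic circuit of size $(\nu bW)^{\mathcal{O}(1)}$, where the exponent depends only on the compression.

For part 1, take $b=\nu$ and $a=\lceil C\log\nu\rceil$. Then $k+r=\mathcal{O}(\nu^3)$, so for large $C$ a polynomial compression outputs fewer than $2^a$ bits. The circuits have polynomial size, and hence coNP $\subseteq$ NP/poly.

For part 2, take $b$ constant and $a=\lceil\nu/b\rceil$. Then $k+r=\Theta(\nu)$, so a compression of size $2^{o(k+r)}$ outputs fewer than $2^a$ bits for large $\nu$. The circuits have size $2^{\mathcal{O}(\nu/b)}$, and $b$ is arbitrary.

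For part 3, return the input if $\ell\le2^{\delta(k+r)}$. Otherwise the deterministic algorithm of Theorem 1.3 decides the instance in polynomial time. □

The construction also gives evidence against polynomial Turing kernels. To encode the search for a $q$-clique in a graph on $2^a$ vertices, use $q$ groups of $a$ items, $qa$ dummy items, $s=qa$, and one adjacency table for each pair of groups. Then $k+r=2qa+\binom q2$. CLIQUE parameterized by $qa$ is WK[1]-complete (Hermelin et al., 2015), so the $\alpha$-heavy decision problem is WK[1]-hard.

### 4.2. Running Time

*Proof of Theorem 1.4, part 1.* Choose $\delta>0$ with $2^\delta(2-\varepsilon)^{1+\delta}<2$. Fix $q$, apply Proposition 2.1 to a $q$-CNF formula, and consider one of the resulting formulas. Divide its clauses into $T\le\delta\nu+1$ batches of at most $b=\lceil\Delta/\delta\rceil$ clauses each.

The items are the $\nu$ variables. Each batch has a probe with weights $1,2,4,\dots$ on its variables, and its table indicates whether the batch is satisfied. Thus $W=2^{qb}$ is constant.

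A batch shares variables with at most $qb\Delta$ others. Color the batches greedily so that batches of one color share no variable, and then subdivide each color according to the table. This defines a constant number of types.

Check the two constant assignments directly, and apply Lemma 3.2 for each $s=1,\dots,\nu-1$. By (c), solving these instances reveals whether score $T$ is attainable, that is, whether the formula is satisfiable. Each instance has $k+r=\nu+T$. By (d), its dimensions, its entries and $1/\xi$ are polynomial in $\nu$.

After amplification, the assumed algorithm would solve $q$-SAT in time $(2^\delta(2-\varepsilon)^{1+\delta})^\nu\nu^{\mathcal{O}(1)}$ for every $q$. This contradicts SETH. □

*Proof of Theorem 1.4, part 2.* Choose $q$ so that $q$-SAT cannot be solved in time $\mathcal{O}(2^{(1-\varepsilon/2)\nu})$, and put $\delta=\varepsilon/(2C+2)$. Let $b\ge q$ be a large constant and let $T=\binom bq$. For $k,r\ge\mu_0$, write

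$$B=\binom{k+r}{k},\qquad k'=\lfloor k/b\rfloor,\qquad s'=\lfloor(r-T)/b\rfloor,\qquad Q=\binom{k'+s'}{k'}.$$

The entropy bounds on binomial coefficients give $\binom{bk'+bs'}{bk'}\le((k'+s'+1)Q)^b$. Passing from $(bk',bs')$ to $(k,r)$ takes at most $T+2b$ unit increments, each of which multiplies the binomial coefficient by at most $k+r$. Hence

$$Q^b\le B\le Q^b(k+r)^{T+3b}.$$

By (1), for large $\mu_0$ we have $(k+r)^{T+4b}\le B^\delta$. Consequently, if $2^\nu\le B^{1-\delta}$, then $Q\ge2^{\lceil\nu/b\rceil}$.

Given a $q$-CNF formula on such a number $\nu$ of variables, take $s=r-T$ and $N=k+s$. Form $b$ disjoint blocks of $k'+s'$ items, and treat the remaining items as dummies. Distribute the variables among the blocks, at most $\lceil\nu/b\rceil$ to each.

Number the items of a block from $0$. The $Q$ numbers $\sum_{i\in X}2^i$, for $s'$-subsets $X$ of the block, are distinct. Their pairwise differences have at most $Q^2(k+r)$ prime factors in total. We can therefore find a prime $\pi\le(Q(k+r))^{\mathcal{O}(1)}$ that divides none of the differences.

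Label item $i$ by $2^i\bmod\pi$. All label sums within a block are less than $R=(k+r)\pi$, and the $s'$-subsets have $Q$ distinct sums. Map $\{0,\dots,R-1\}$ to the assignments of the block's variables, so that every assignment is the image of one of these $Q$ sums.

For each set of $q$ blocks, create a probe with its own type. Its weights on the $j$-th of these blocks are the labels multiplied by $R^{j-1}$, so its address determines all $q$ label sums. Its table indicates whether the decoded partial assignment satisfies every clause within these blocks. Take $W=R^q$.

Any set of score $T$ decodes to a satisfying assignment. Conversely, a satisfying assignment can be encoded by $s'$ items from each block, together with $s-bs'$ dummies.

Lemma 3.2 now gives an instance with parameters exactly $k$ and $r$. The reduction takes time $B^{\mathcal{O}(q/b)}$, which is $\mathcal{O}(B^\delta)$ for large $b$. Under each of the three restrictions, consecutive values of $B$ have bounded ratio, so we may choose $B=\Theta(2^{\nu/(1-\delta)})$. The assumed algorithm then decides the formula in time

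$$\mathcal{O}(B^{1-\varepsilon+C\delta})=\mathcal{O}(2^{(1-\varepsilon/2)\nu}),$$

contrary to the choice of $q$. □

## 5. A Matching Algorithm

We now prove Theorem 1.3. Relative to a suitable set of slightly more than $r$ inliers, every inlier has bounded leverage. Some outliers may have bounded leverage too. Heaviness lets us separate those from the inliers by a classifier with a short description, which we can enumerate.

For $\lambda>0$ and $R\subseteq[n]$, write

$$\Sigma_R=\lambda I+\sum_{i\in R}a_ia_i^T,\qquad \kappa_R(i,j)=a_i^T\Sigma_R^{-1}a_j.$$

Suppose that the rows in $R$ have total squared distance at most $\Delta$ from a subspace of dimension $r'$. Summing $x/(x+\lambda)$ over the eigenvalues $x$ of $\Sigma_R-\lambda I$ gives

$$\sum_{i\in R}\kappa_R(i,i)\le r'+\Delta/\lambda.\tag{5}$$

Fix an integer $\tau\ge1$, and in this section let $m=\lceil(1+1/\tau)(r+8\tau)\rceil$. Scale $A$ to be integral. The product of the nonzero eigenvalues of an integer positive semidefinite matrix is a positive integer. So either $\mathrm{OPT}=0$ or $|\log\mathrm{OPT}|\le\ell^{\mathcal{O}(1)}$. In the latter case, one of $\ell^{\mathcal{O}(1)}$ candidate powers of two $\lambda$ satisfies

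$$4\tau\lambda\le\mathrm{OPT}<8\tau\lambda.\tag{6}$$

The algorithm runs the following round $2(m+k+1)\binom{m+k}{k}$ times.

1. Form $R$ by including each row independently with probability $m/(m+k)$.
2. List the set of rows outside the span of the rows in $R$.
3. For each candidate $\lambda$, do the following.

   (a) Start with $Z=\emptyset$. Repeat $k$ times: add to $Z$ all $i\notin Z$ with $\kappa_{[n]\setminus Z}(i,i)\ge1/(k+2)$. If $|Z|>k(k+2)(k+r+8\tau)$, skip this $\lambda$.

   (b) For each sequence of at most $256\tau^2$ pairs $(j_l,\sigma_l)\in Z\times\{\pm1\}$, form
   $$O'=\Big\{i\in Z:\ \kappa_R(i,i)>\tau\ \text{ or }\ \sum_l\sigma_l\big(\kappa_R(i,j_l)^2+1\big)>0\Big\}.$$
   List $O'$ and every set obtained from it by deleting one element.

The algorithm then evaluates all listed sets of size at most $k$ to the required accuracy, and returns the cheapest.

**Correctness of the algorithm.** Fix a pair $(O,V)$ as in Definition 1.1. Put $\mathcal{I}=[n]\setminus O$ and $\Delta=\mathrm{OPT}$. For any fixed $B\subseteq\mathcal{I}$ with $|B|\le m$, a round has $B\subseteq R\subseteq\mathcal{I}$ with probability at least

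$$\Big(\frac m{m+k}\Big)^m\Big(\frac k{m+k}\Big)^k\ge\frac1{(m+k+1)\binom{m+k}{k}}.$$

So some round has this property with probability greater than $2/3$. It suffices to find a set $B$ for which such a round lists $O$.

If $\Delta=0$, take a basis of the inliers; then step 2 lists $O$. Assume now that $\Delta>0$ and that $\lambda$ satisfies (6).

**Claim 4.** *Step 3(a) does not skip $\lambda$, and it produces $Z\supseteq O$.*

*Proof.* Apply (5) to the span of $V$ and the outliers. It shows that each iteration adds at most $(k+2)(k+r+8\tau)$ rows.

Suppose that some outlier is still outside $Z$. Let $a_i$ be the one farthest from $V$, at squared distance $\Delta'>\Delta>\lambda$. Let $u$ be the unit vector along its component orthogonal to $V$. Then

$$u^T\Sigma_{[n]\setminus Z}\,u\le\lambda+\Delta+k\Delta'\le(k+2)\Delta',\qquad (u^Ta_i)^2=\Delta'.$$

By Cauchy–Schwarz, $\kappa_{[n]\setminus Z}(i,i)\ge1/(k+2)$. Each iteration therefore adds an outlier until none is left. □

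**Claim 5.** *There is $B\subseteq\mathcal{I}$ with $|B|\le m$ such that $\kappa_R(i,i)\le\tau$ for all $i\in\mathcal{I}$ and all $R\supseteq B$.*

*Proof.* Choose $B\subseteq\mathcal{I}$ of size $\min(m,|\mathcal{I}|)$ that maximizes $\det\Sigma_B$. By monotonicity, it is enough to treat $R=B$. For $i\in B$, we have $\kappa_B(i,i)\le1$.

For $i\in\mathcal{I}\setminus B$, let $B'=B\cup\{i\}$. Removing a row $j$ from $B'$ multiplies the determinant by $1-\kappa_{B'}(j,j)$. By the choice of $B$, row $i$ has the smallest score in $B'$. So (5) gives

$$\kappa_{B'}(i,i)\le\frac{r+8\tau}{m+1}\le\frac{\tau}{\tau+1}.$$

By the Sherman–Morrison formula, $\kappa_B(i,i)=\kappa_{B'}(i,i)/(1-\kappa_{B'}(i,i))\le\tau$. □

**Claim 6.** *For this set $B$, if $B\subseteq R\subseteq\mathcal{I}$, then step 3(b) lists $O$.*

*Proof.* By Claims 4 and 5, it remains to classify the rows $i\in Z$ with $\kappa_R(i,i)\le\tau$. For these rows put $\phi_i=\Sigma_R^{-1/2}a_i$, so that $\|\phi_i\|^2\le\tau$.

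Let $\Pi$ be the projection onto $V^\perp$, and put $Q=\Sigma_R^{1/2}\Pi\Sigma_R^{1/2}$. Then $\operatorname{dist}^2(a_i,V)=\phi_i^TQ\phi_i$. The matrix $Q$ has the same eigenvalues as

$$\Pi\Sigma_R\Pi=\lambda\Pi+\sum_{j\in R}(\Pi a_j)(\Pi a_j)^T.$$

Obtain $Q'$ from $Q$ by subtracting $\lambda$ from each nonzero eigenvalue. Then $Q'\succeq0$ and $0\preceq Q-Q'\preceq\lambda I$. Since $R\subseteq\mathcal{I}$, we also have $\|Q'\|_F\le\operatorname{tr}Q'\le\Delta$.

Each outlier under consideration satisfies $\phi_i^TQ'\phi_i>\Delta-\lambda\tau\ge3\Delta/4$. All inliers, with at most one exception, satisfy $\phi_i^TQ'\phi_i\le\Delta/2$. Set the exception aside, label outliers $+1$ and inliers $-1$, and take

$$z_i=(\phi_i\phi_i^T,\,1),\qquad w=(Q'/\Delta,\,-5/8).$$

Proposition 2.2 applies with margin $1/8$, $\|z_i\|^2\le2\tau^2$ and $\|w\|^2\le2$. It yields a separating sum of at most $256\tau^2$ terms. Since $\langle z_i,z_j\rangle=\kappa_R(i,j)^2+1$, step 3(b) tries this sum. The resulting set $O'$ consists of $O$ and possibly the exceptional inlier, so $O$ is listed. □

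**Running time.** Since $|Z|\le(k+r+\tau)^{\mathcal{O}(1)}$, the total time is

$$\binom{k+m}{k}(k+r+\tau)^{\mathcal{O}(\tau^2)}\,\ell^{\mathcal{O}(1)}.$$

Take $\tau=\lceil\mu^{1/3}\rceil$, so that $m/r=1+\mathcal{O}(\mu^{-1/3})$. By Bernoulli's inequality,

$$\binom{k+m}{k}=\prod_{i=1}^k\Big(1+\frac mi\Big)\le\binom{k+r}{k}^{m/r}.$$

By (1), the factor $(k+r+\tau)^{\mathcal{O}(\tau^2)}$ is at most $\binom{k+r}{k}^{\mathcal{O}(\mu^{-1/3}\log2\mu)}$. This proves the randomized bound.

For the deterministic bound, take $\tau=\lceil(k+r)^{1/3}\rceil$. Let $R$ range over a family of subsets of $[n]$ that realizes every pattern on every set of at most $m+k$ rows. Such a family can be constructed in time $2^{m+k}(m+k)^{\mathcal{O}(\log(m+k))}n^{\mathcal{O}(1)}$ (Naor et al., 1995). Since $m+k=(1+o(1))(k+r)$ and $\tau^2\log(k+r)=o(k+r)$, Theorem 1.3 follows. □

## References

Benaych-Georges, F. and Nadakuditi, R. R. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics*, 227, 2011.

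Bercovici, H. and Voiculescu, D. Superconvergence to the central limit and failure of the Cramér theorem for free random variables. *Probability Theory and Related Fields*, 103, 1995.

Bhaskara, A. and Kumar, S. Low rank approximation in the presence of outliers. In *APPROX/RANDOM*, 2018.

Bhaskara, A., Mahabadi, S., and Vakilian, A. Tight bounds for volumetric spanners and applications. In *NeurIPS*, 2023.

Cai, L., Chan, S. M., and Chan, S. O. Random separation: A new method for solving fixed-cardinality optimization problems. In *IWPEC*, 2006.

Calabro, C., Impagliazzo, R., and Paturi, R. A duality between clause width and clause density for SAT. In *CCC*, 2006.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. In *ITCS*, 2015.

Cohen, M. B., Musco, C., and Musco, C. Input sparsity time low-rank approximation via ridge leverage score sampling. In *SODA*, 2017.

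Dahiya, Y., Fomin, F., Panolan, F., and Simonov, K. Fixed-parameter and approximation algorithms for PCA with outliers. In *ICML*, PMLR 139:2341–2351, 2021.

Fomin, F. V., Lokshtanov, D., Meesum, S. M., Saurabh, S., and Zehavi, M. Matrix rigidity from the viewpoint of parameterized complexity. *SIAM J. Discrete Math.*, 32, 2018.

Fortnow, L. and Santhanam, R. Infeasibility of instance compression and succinct PCPs for NP. *J. Computer and System Sciences*, 77, 2011.

Harnik, D. and Naor, M. On the compressibility of NP instances and cryptographic applications. *SIAM J. Computing*, 39, 2010.

Hashemian, S., Arvenaghi, M. S., and Ardeshir-Larijani, E. Optimal bound for PCA with outliers using higher-degree Voronoi diagrams. arXiv:2408.06867, 2024.

Hermelin, D., Kratsch, S., Sołtys, K., Wahlström, M., and Wu, X. A completeness theory for polynomial (Turing) kernelization. *Algorithmica*, 71, 2015.

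Impagliazzo, R., Paturi, R., and Zane, F. Which problems have strongly exponential complexity? *J. Computer and System Sciences*, 63, 2001.

In, C. W., Li, Y., Woodruff, D. P., and Wu, X. Robust sparsification via sensitivity. In *ICML*, PMLR 267:26446–26463, 2025.

Naor, M., Schulman, L. J., and Srinivasan, A. Splitters and near-optimal derandomization. In *FOCS*, 1995.

Novikoff, A. B. J. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

Simonov, K., Fomin, F., Golovach, P., and Panolan, F. Refined complexity of PCA with outliers. In *ICML*, 2019.
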